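\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\dH}{\mathrm{d_H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}

\title{Nearly optimal compressions of sparse binary data\\ for all Hamming radii at once}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A binary to binary compression is most useful when the Hamming distance between two compressed vectors tells us, for any radius $r$, whether the original distance was below $r$ or at least $(1+\epsilon)r$. For $n$ vectors with at most $\psi$ ones each, Kulkarni and Pratap gave such a compression of length $O(\psi^2\log^2n)$ with no false negatives. For fixed $\epsilon$, the best earlier length we know of that serves all radii is $O(\psi\log n)$.

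We turn this product into a sum. For fixed $\epsilon$, we give a linear scheme with no false negatives and length $O(\psi+\log n\log^2\psi)$. This is optimal among all schemes when $\psi\ge\log n(\log\log n)^2$, and optimal up to a factor $O((\log\log\psi)^3)$ in general. If false negatives may occur with probability $1/n$, we obtain length $O(\epsilon^{-2}\log n\,(\log\psi/\log\log\psi)^2)$. For $n\ge\log^5\psi$, even a map chosen after seeing the data can save at most a factor $O(\log\log\psi)$ over this. Both schemes rescale distances by a nonlinear function. This is necessary: with proportional rescaling, we show that the optimal length is $\Theta(\psi\log n/\log\psi)$ for large $n$.
\end{abstract}

\section{Introduction}
Documents, transactions and click records are often stored as very long binary vectors with few ones. To search such data, one would like to replace each vector by a short binary string, and then work with the Hamming distance of these strings alone. The scale at which a user will compare objects is seldom known when the data is compressed, so one compression should serve every radius. In this paper we ask how short such a compression can be.

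\subsection{Examples of compressions for Hamming distance}
Suppose we have $n$ vectors in $\{0,1\}^d$, each with at most $\psi$ ones.
\begin{itemize}
\item Kushilevitz, Ostrovsky and Rabani~\cite{KOR} take \textbf{parities of random subsets} of the coordinates. For a radius $r$ fixed in advance, $O(\epsilon^{-2}\log n)$ bits separate $r$ from $(1+\epsilon)r$, with errors on both sides. See~\cite{OR,BG} for embeddings that preserve a bounded range of distances.
\item Kulkarni and Pratap~\cite{KP} hash the coordinates into buckets and keep the parity of each bucket. Their Theorem~1 gives this \textbf{Binary Compression Scheme} (BCS) length $O(\psi^2)$ when $\epsilon r>3\log n$, and $O(\psi^2\log^2n)$ otherwise. Near pairs remain near with probability $1$. In the second case their proof repeats each coordinate $3\log n$ times, so the compressed distance is to be compared with $3r\log n$.
\item Goswami, Pagh, Silvestri and Sivertsen~\cite{GPSS} construct \textbf{signatures without false negatives} of length $O(r/\epsilon+\epsilon^{-2}\log n)$ for one fixed radius. Pagh~\cite{Pagh} and Ahle~\cite{Ahle} obtain the same kind of guarantee for near neighbor search.
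\item \textbf{Lossless expanders} preserve all distances between sparse vectors up to a factor $1+\epsilon$ in dimension $O(\epsilon^{-2}\psi\log d)$~\cite{BGIKS}. For $n$ given vectors, the standard analysis of the same random construction gives $O(\epsilon^{-2}\psi\log n)$. Silwal, Woodruff and Zhang~\cite{SWZ} treat non-negative sparse vectors in every $\ell_p$, with $O(\psi\log n)$ real coordinates for fixed $\epsilon$.
\item \textbf{BinSketch}~\cite{PBR} uses $O(\psi^{3/2}\sqrt{\log n})$ bits and estimates inner products with additive error $O(\sqrt{\psi\log n})$.
\end{itemize}

\subsection{Our focus: one compression for every radius}
Let $V$ be the set of vectors in $\{0,1\}^d$ with at most $\psi$ ones. Throughout, $\psi\ge4$, $n\ge2$ and $0<\epsilon\le1$. We ask for the guarantee of~\cite[Theorem~1]{KP} at all radii together, and allow any known threshold $t(r)$ in the compressed space.

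\begin{definition}
Let $U\subseteq V$. A map $f$ into $\{0,1\}^N$ is \emph{faithful on $U$} with thresholds $t$ if, for all $\bu,\bv\in U$ and all real $r>0$,
\begin{align}
\dH(\bu,\bv)<r&\implies\dH(f(\bu),f(\bv))<t(r),\tag{near}\label{near}\\
\dH(\bu,\bv)\ge(1+\epsilon)r&\implies\dH(f(\bu),f(\bv))\ge t(r).\tag{far}\label{far}
\end{align}
A \emph{scheme} of length $N$ is a random map $f:V\to\{0,1\}^N$ with a fixed function $t$, such that for every $U\subseteq V$ with $|U|\le n$, the map is faithful on $U$ with probability at least $1-1/n$. It has \emph{no false negatives} if \eqref{near} holds on all of $V$ with probability $1$. The thresholds are \emph{proportional} if $t(r)=Dr$ for some $D>0$.
\end{definition}

\subsection{Shortcomings of earlier schemes}
The schemes of~\cite{KOR,GPSS} are tuned to one radius, and the additive error of BinSketch hides small distances. One may store a separate sketch for each scale and read only the appropriate one. This is economical as a data structure, but it does not place the data in a single Hamming space. If the sketches are simply concatenated, the fluctuations at the other scales can exceed the gap at the scale of interest. The schemes above that do serve all radii have proportional thresholds, and their length is at least of order $\psi\log n$.

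\subsection{Our contribution}
\subsubsection{Upper bounds}
Our first scheme has one block for each scale $s=1,2,4,\dots$. A block hashes the coordinates into buckets, forms groups of buckets of density about $1/s$, and writes a short random checksum of each group in the Hadamard code.

\begin{theorem}\label{thm:main}
There is an $\F_2$-linear scheme with no false negatives and length
\[
N=O\bigl(\epsilon^{-3}\log(2/\epsilon)\,\psi+\epsilon^{-4}\log n\,\log^2\psi\bigr).
\]
\end{theorem}

Our second scheme is nonlinear, and lets all scales share the same output bits.

\begin{theorem}\label{thm:two}
There is a scheme of length $N=O\bigl(\epsilon^{-2}\log n\,(\log\psi/\log\log\psi)^2\bigr)$.
\end{theorem}

\subsubsection{Lower bounds}
In the lower bounds we assume $d\ge n\psi$. They apply to arbitrary, possibly nonlinear, maps.

\begin{theorem}\label{thm:lower}
(a) Let $K=\lfloor\epsilon^{-1}\ln(1+\epsilon\psi)\rfloor$ exceed a suitable absolute constant, and let $n\ge K^4$. There is a set $U\subseteq V$ with $|U|\le n$ on which every faithful map, with any thresholds, has length $\Omega(K^2\log n/\log^3K)$.

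(b) Every scheme with no false negatives has length $\Omega(\psi)$.
\end{theorem}

\begin{theorem}\label{thm:prop}
There is a linear scheme with proportional thresholds, no false negatives, and length
$O\bigl(\frac\psi\epsilon+\frac{\psi\log n}{\epsilon^2\log\psi}\bigr)$.
Conversely, if $\epsilon\le1/2$ and $n\ge(\psi/\epsilon)^3$, there is a set $U\subseteq V$ with $|U|\le n$ on which every faithful map with proportional thresholds has length
$\Omega\bigl(\frac{\psi\log n}{\epsilon^2\log(\psi/\epsilon)}\bigr)$.
\end{theorem}

\begin{rem}
Fix $\epsilon$ and let $\psi$ be large. If $\psi\ge\log n(\log\log n)^2$, then $\log n\log^2\psi=O(\psi)$, and the optimal length without false negatives is $\Theta(\psi)$. For smaller $\psi$, Theorem~\ref{thm:lower}(a) applies with $K=\Theta(\log\psi)$. It leaves a gap of $O((\log\log\psi)^3)$, which in that range is $O((\log\log\log n)^3)$.
\end{rem}

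\begin{rem}
When $\epsilon\ge1/\log\psi$ and $n\ge K^4$, Theorem~\ref{thm:two} is optimal up to one factor $O(\log\log\psi)$, including its dependence on $\epsilon$. With $\psi=d$ it applies to arbitrary binary vectors.
\end{rem}

\subsection{Comparison with previous work}
The table lists compressions that serve all radii, for fixed $\epsilon$.
\begin{center}
\begin{tabular}{|l|l|c|}
\hline
Scheme & Length & No false negatives\\
\hline
BCS~\cite{KP} & $O(\psi^2\log^2n)$ & yes\\
Random expanders, cf.~\cite{BGIKS} & $O(\psi\log n)$ & yes\\
Theorem~\ref{thm:prop} & $O(\psi+\psi\log n/\log\psi)$ & yes\\
Theorem~\ref{thm:main} & $O(\psi+\log n\log^2\psi)$ & yes\\
Theorem~\ref{thm:two} & $O(\log n\,(\log\psi/\log\log\psi)^2)$ & no\\
\hline
\end{tabular}
\end{center}
Once $\psi\ge\log n(\log\log n)^2$, Theorem~\ref{thm:main} serves every radius within a constant factor of the length that~\cite{GPSS} spends on the single radius $\psi$. Our improvement concerns the length. Our schemes use more randomness than BCS, and Theorem~\ref{thm:main} uses tables that we can certify only by exhaustive search.

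A faithful map is an ordinal embedding with relaxation $1+\epsilon$ in the sense of Alon et al.~\cite{ABD}. Dimension reduction for this notion was studied in~\cite{ABD,BDH}, with real coordinates rather than bits.

Several of our ingredients are known. Sampling at density $1/s$ comes from~\cite{KOR}, and bucketing to obtain one-sided error from~\cite{KP,GPSS,Ahle}. Summing over geometric scales with power weights goes back to Assouad~\cite{Assouad}, and concatenation with the Hadamard code is standard. The last step of our second scheme is an Odd Sketch~\cite{MPP}. Alon's rank bound~\cite{Alon} was applied to binary embeddings with an arbitrary link function by Yi, Caramanis and Price~\cite{YCP}. Theorem~\ref{thm:lower}(b) is a standard concentration argument; bounds linear in the radius for filters without false negatives appear in~\cite{GPSS}. What we add is a way to control the total error of all scales by the gap at any one of them, together with a lower bound that accumulates over scales.

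\subsection*{Potential applications}
If $f$ is faithful on the data and a query, then the nearest neighbor in the compressed space is a $(1+\epsilon)$-approximate nearest neighbor in the original space. With Theorem~\ref{thm:main}, a similarity join may choose its radius after compression and still never miss a close pair. By linearity, the compressed vectors can be updated as input bits are flipped.

\subsection*{Organization of the paper}
Section~\ref{sec:back} collects our tools. Sections~\ref{sec:one} and~\ref{sec:two} prove Theorems~\ref{thm:main} and~\ref{thm:two}. Section~\ref{sec:lower} proves Theorems~\ref{thm:lower} and~\ref{thm:prop}, and Section~\ref{sec:end} lists open questions.

\section{Background}\label{sec:back}
\begin{center}
\begin{tabular}{|c|l|}
\hline
\multicolumn{2}{|c|}{\bf Notations}\\
\hline
$R$ & the power of two with $2\psi\le R<4\psi$; distances in $V$ are at most $R$\\
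$\cS,\ J$ & the set of scales $\{1,2,4,\dots,R\}$ and its size $1+\log_2R$\\
$\ell$ & $\ln(4n^3)$\\
$\eta$ & $c\epsilon$, where $c\le e^{-4}$ is a small absolute constant\\
$\omega(x)$ & $\min\{x,1/x\}$\\
$S,\ h$ & the set of positions where a given pair $\bu,\bv$ differ, and its size\\
$X$ & the compressed distance $\dH(f(\bu),f(\bv))$\\
\hline
\end{tabular}
\end{center}
The constants hidden by $O(\cdot)$ in our lemmas do not depend on $c$, which is chosen last. In a sum over scales, $x$ always denotes $h/s$. Summing two geometric series gives, uniformly in $h>0$,
\begin{equation}\label{eq:geo}
\sum_{s\in\cS}\omega(x)^{\alpha}=O(1)\qquad\text{for }\alpha\ge1/8.
\end{equation}
We also use $e^{-x}(1-e^{-x})\le xe^{-x}\le\omega(x)$.

\subsection{Probability background}
\begin{fact}[Chernoff]\label{f:chernoff}
A binomial variable with mean $\mu$ is at most $\mu-a$, for $a\ge0$, with probability at most $e^{-a^2/(2\mu)}$.
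\end{fact}

\begin{fact}[Freedman~\cite{Freedman}]\label{f:freedman}
Suppose a martingale has increments of absolute value at most $2$, and its conditional variances always sum to at most $v$. With probability at least $1-2e^{-\ell}$, its final and initial values differ by at most $\sqrt{2v\ell}+2\ell$.
\end{fact}

\begin{fact}[Concentration on the cube; see~\cite{McD}]\label{f:cube}
If $A\subseteq\{0,1\}^m$ has density $\alpha>0$, $\bv$ is uniform and $r\ge0$, then $\Pr[\dH(\bv,A)\ge r]\le\alpha^{-1}e^{-r^2/m}$.
\end{fact}

\begin{fact}\label{f:coll}
Throw $h$ items independently and uniformly into $B$ buckets, and let $Z$ be $h$ minus the number of occupied buckets. Then $\E[e^{yZ}]\le\exp(h^2e^y/B)$ for $y\ge0$.
\end{fact}
Indeed, given the earlier items, each item lands in an occupied bucket with probability at most $h/B$. Hence the expectation is at most $(1+he^y/B)^h$.

\subsection{How to convert distance estimates to thresholds}
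Given positive weights $(w_s)_{s\in\cS}$, define the increasing function
\begin{equation}\label{eq:F}
F(h)=\sum_{s\in\cS}w_s\bigl(1-e^{-h/s}\bigr).
\end{equation}

\begin{lem}\label{lem:thr}
Let $s\mapsto\lambda_s$ be positive and nondecreasing on $(0,\infty)$, with $w_s\ge\lambda_s/2$ on $\cS$. Let $G(0)=0$ and $G'\ge1/2$ on $[0,\sum_sw_s]$. Let $A>0$, assume $\eta\le\epsilon/(88A)$, and put
\[
t(r)=G(F(r))+A\eta\lambda_r .
\]
A pair at distance $1\le h\le R$ satisfies \eqref{near} for all $r$ if $X\le G(F(h))+A\eta\lambda_h$. It satisfies \eqref{far} for all $r$ if $X\ge G(F(h))-A\eta\lambda_h$. A pair with $h=0$ satisfies both.
\end{lem}
\begin{proof}
The function $t$ is positive and strictly increasing, which gives the first and last claims. For the second, let $r\le h/(1+\epsilon)$ and take $s\in\cS$ with $h\le s<2h$, so that $1/2<x\le1$. This scale alone gives
\[
F(h)-F(r)\ge w_s\bigl(e^{-x/(1+\epsilon)}-e^{-x}\bigr)\ge\frac{\lambda_h}{2}\cdot\frac1e\cdot\frac{x\epsilon}{1+\epsilon}\ge\frac{\epsilon\lambda_h}{22}.
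\]
Thus $G(F(h))-G(F(r))\ge\epsilon\lambda_h/44\ge2A\eta\lambda_h$, and so $X\ge G(F(r))+A\eta\lambda_h\ge t(r)$.
\end{proof}

\section{A compression scheme with no false negatives}\label{sec:one}
For real $s>0$ put
\[
a_s=s^{1/4}R^{3/4}\ln(1/\eta),\qquad k_s=\frac\ell\eta+a_s,\qquad \lambda_s=\frac1{\eta^3}\Bigl(\frac{J\ell}\eta+a_s\Bigr).
\]
For $s\in\cS$ let
\[
B_s=\lceil se^{3k_s/s}\rceil,\qquad M_s=\lceil k_s/\eta^2\rceil,
\]
and let $q_s$ be the least power of two with $M_sq_s\ge\lambda_s$. Since $\lambda_s\ge k_s/\eta^3\ge2M_s$, we have $q_s\ge2$. We use the weights $w_s=M_sq_s/2$ in~\eqref{eq:F}. They satisfy
\begin{equation}\label{eq:w}
\lambda_s/2\le w_s\le\lambda_s\le\lambda_h\,\omega(x)^{-1/4}\qquad\text{for all }h>0.
\end{equation}
Let $z=R/s\ge1$. Then $k_s/s\ge z^{3/4}\ln(1/\eta)\ge\ln(1/\eta)+4(z^{3/4}-1)\ge\ln(1/\eta)+3\ln z$. Therefore
\begin{equation}\label{eq:k}
k_s\ge s,\qquad e^{-k_s/s}\le\eta\,(s/R)^3,\qquad B_s\ge R.
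\end{equation}

A \emph{table} consists of sets $T_{s,m}\subseteq[B_s]$, called \emph{tests}, for $s\in\cS$ and $m\in[M_s]$. In a \emph{random table}, each bucket joins each $T_{s,m}$ independently with probability $1-e^{-1/s}$. Such a test misses a given set of $h$ buckets with probability $e^{-x}$. A table is \emph{good} if, for all $s\in\cS$ and $1\le h\le R$, every set of $h$ buckets in $[B_s]$ meets at most
\[
M_s\bigl(1-e^{-x}+7\eta\,\omega(x)^{3/8}\bigr)
\]
of the tests of scale $s$.

\begin{definition}[Multiscale Compression Scheme]
Draw a random table conditioned on being good. Independently, draw uniform maps $b_s:[d]\to[B_s]$ and uniform labels $c_{s,m,i}\in\F_2^{\log_2q_s}$, for $s\in\cS$, $m\in[M_s]$ and $i\in[d]$. For each test compute the checksum
\[
\sigma_{s,m}(\bu)=\sum_{i:\,b_s(i)\in T_{s,m}}\bu[i]\,c_{s,m,i}.
\]
The vector $f(\bu)$ lists the bits $\langle\sigma_{s,m}(\bu),y\rangle$ for all $s$, $m$ and $y\in\F_2^{\log_2q_s}$.
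\end{definition}

\paragraph{Some intuition.}
A test contributes exactly $q_s/2$ to $X$ if the two checksums differ, and $0$ otherwise. So block $s$ never contributes more than $w_s$, and for $s\ll h$ its typical contribution is very close to this maximum. For $s\gg h$, goodness forces the contribution to be small. Hence the worst case and the typical case differ mainly at the few scales near $h$. There remains a loss of about $w_s/q_s$ per block from accidentally equal checksums. The factor $J$ in $\lambda_s$ pays for these losses.

\begin{lem}\label{lem:good}
A random table is good with probability at least $1/2$.
\end{lem}
\begin{proof}
Fix $s$ and $h$, and let $H=h\ln(eB_s/h)$. There are at most $e^H$ sets of $h$ buckets. From $B_s\le2se^{3k_s/s}$ we get
\[
H\le3k_sx+sx\ln(2e/x).
\]
If $x\ge1$, this is at most $5k_sx$. If $x\le1$, then $\ln(2e/x)\le4x^{-1/4}$, so it is at most $7k_sx^{3/4}$. In both cases $e^{-x}H\le7k_s\omega(x)^{3/4}$.

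The number of tests missing a fixed set is binomial with mean $M_se^{-x}$. By Fact~\ref{f:chernoff}, this set violates goodness with probability at most
\[
\exp\bigl(-\tfrac{49}2M_s\eta^2\omega(x)^{3/4}e^x\bigr)\le e^{-3H}.
\]
As $H$ increases with $h$ on $[1,B_s]$, we have $H\ge\ln(eB_s)\ge\ln(eR)$. A union bound over all $s$, $h$ and sets gives a failure probability of at most $JR(eR)^{-2}\le e^{-2}$.
\end{proof}

\begin{lem}\label{lem:up}
With probability $1$, every pair at distance $1\le h\le R$ has $X\le F(h)+O(\eta\lambda_h)$.
\end{lem}
\begin{proof}
Two checksums can differ only if the test meets $b_s(S)$, which is contained in a set of $h$ buckets. By goodness, \eqref{eq:w} and~\eqref{eq:geo},
\[
X-F(h)\le7\eta\sum_sw_s\omega(x)^{3/8}\le7\eta\lambda_h\sum_s\omega(x)^{1/8}=O(\eta\lambda_h).\qedhere
\]
\end{proof}

\begin{lem}\label{lem:down}
A fixed pair at distance $1\le h\le R$ has $X\ge F(h)-O(\eta\lambda_h)$ with probability at least $1-2e^{-\ell}$.
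\end{lem}
\begin{proof}
By Lemma~\ref{lem:good}, it suffices to prove failure probability $e^{-\ell}$ for a random table without conditioning. The contributions $X_s$ of the blocks are then independent.

Put $\theta=\ell/(\eta\lambda_h)$. We claim that
\begin{equation}\label{eq:theta}
\theta w_s\le k_s\qquad\text{for all }s\in\cS.
\end{equation}
For $s\le h$ we have $\theta\lambda_s\le\ell/\eta\le k_s$. For $s\ge h$, the ratio $\lambda_s/k_s$ is nonincreasing in $s$, so $\theta\lambda_s\le(\ell/\eta)k_s/k_h\le k_s$. This proves~\eqref{eq:theta}.

Fix a scale and drop its subscript from $b,w,k,q,M,B$. Let
\[
p=1-e^{-x},\qquad Z=h-|b(S)|,\qquad \Delta=e^{-(h-Z)/s}-e^{-x}\in[0,Z/s].
\]
Given $b$, the $M$ pairs of checksums differ independently, each with probability $\rho=(p-\Delta)(1-1/q)$. With $\zeta=\Delta+p/q$ we have
\[
p-\zeta\le\rho\le p,\qquad \rho(1-\rho)\le p(1-p)+\zeta\le\omega(x)+\zeta.
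\]
Let $\tau=\theta q/2=\theta w/M$. By~\eqref{eq:theta}, $\tau\le\eta^2$. Since $e^y\le1+y+y^2$ for $|y|\le1$, a Bernoulli variable $I$ with mean $\rho$ satisfies $\E[e^{\tau(\rho-I)}]\le e^{\tau^2\rho(1-\rho)}$. Therefore
\begin{equation}\label{eq:mgf}
\E\bigl[e^{\theta(wp-X_s)}\bigm|b\bigr]\le e^{\theta w(p-\rho+\tau\rho(1-\rho))}\le e^{\theta w(2\Delta+2p/q+\eta^2\omega(x))}.
\end{equation}
We now average over $b$. As $\theta w/k\le1$, Jensen's inequality and Fact~\ref{f:coll} give
\[
\E\bigl[e^{2\theta w\Delta}\bigr]\le\bigl(\E[e^{2kZ/s}]\bigr)^{\theta w/k}\le\exp\Bigl(\theta w\cdot\frac{h^2e^{2k/s}}{kB}\Bigr).
\]
By~\eqref{eq:k} and $R/s\ge\max\{1,x\}$,
\[
\frac{h^2e^{2k/s}}{kB}\le x^2e^{-k/s}\le\eta x^2(s/R)^3\le\eta\,\omega(x).
\]
We insert this in~\eqref{eq:mgf}, use $2w/q=M$ and $p\le\min\{1,x\}$, and multiply over the scales. This gives
\[
\E\bigl[e^{\theta(F(h)-X)}\bigr]\le e^{\theta\Gamma},\qquad\text{where }\ \Gamma=2\eta\sum_sw_s\omega(x)+\sum_sM_s\min\{1,x\}.
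\]
The first term of $\Gamma$ is $O(\eta\lambda_h)$ by~\eqref{eq:w} and~\eqref{eq:geo}. For the second, $a_s\min\{1,x\}\le a_h\omega(x)^{1/4}$, so
\[
\sum_sM_s\min\{1,x\}\le\frac2{\eta^2}\Bigl(\frac{J\ell}\eta+a_h\sum_s\omega(x)^{1/4}\Bigr)=O(\eta\lambda_h).
\]
Finally, Markov's inequality gives $\Pr[F(h)-X\ge\Gamma+\eta\lambda_h]\le e^{-\theta\eta\lambda_h}=e^{-\ell}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $A$ be the larger of the constants in Lemmas~\ref{lem:up} and~\ref{lem:down}, and take $c\le1/(88A)$. Apply Lemma~\ref{lem:thr} with $G(y)=y$. Then \eqref{near} always holds. A given pair violates \eqref{far} for some $r$ with probability at most $2e^{-\ell}\le n^{-3}$, and $U$ has fewer than $n^2$ pairs. The map is linear, and its length is
\[
\sum_sM_sq_s\le2\sum_s\lambda_s=O\bigl(\eta^{-4}J^2\ell+\eta^{-3}R\ln(1/\eta)\bigr).\qedhere
\]
\end{proof}

\section{A shorter compression scheme with two-sided error}\label{sec:two}
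In this section we use the parameters
\[
\gamma=\frac{\log_2J}{4J}\le\frac14,\qquad\lambda_s=\frac{\ell s^\gamma}{\eta^2},\qquad w_s=\lceil\lambda_s\rceil,\qquad N=\Bigl\lceil\frac{16\ell}{\eta^2\gamma^2}\Bigr\rceil,
\]
and $F$ is given by~\eqref{eq:F} with these weights. Since $1-2^{-\gamma}\ge\gamma/2$ and $R^\gamma\le J^{1/4}\le1/\gamma$,
\begin{equation}\label{eq:total}
\sum_{s\in\cS,\ s\le h}w_s\le\frac{4\lambda_h}\gamma,\qquad\sum_{s\in\cS}w_s\le\frac{4\lambda_R}{\gamma}\le\frac N4.
\end{equation}

\begin{definition}[Folded Compression Scheme]
For each $s\in\cS$ and $m\in[w_s]$, draw a set $T_{s,m}\subseteq[d]$ containing each position with probability $1-e^{-1/s}$, and a uniformly random function $g_{s,m}$ from the subsets of $[d]$ to $[N]$. All choices are independent. Viewing $\bu$ as a set, and writing $\mathbf e_j$ for the $j$-th unit vector of $\F_2^N$, put
\[
f(\bu)=\sum_{s,m}\mathbf e_{g_{s,m}(\bu\cap T_{s,m})}.
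\]
\end{definition}

\paragraph{Some intuition.}
The compressed distance fluctuates by a fraction $\sqrt{\ell/N}$ of its own size. If it grows like $h^\gamma$, then $N\approx\ell/(\epsilon\gamma)^2$ bits separate $h$ from $(1+\epsilon)h$. The total growth $R^\gamma$ has to fit in the available bits, which allows $\gamma$ of order $(\log J)/J$.

\medskip
Let $G(y)=\frac N2\bigl(1-(1-2/N)^{2y}\bigr)$. Its derivative $-N\ln(1-2/N)\,(1-2/N)^{2y}$ lies in $[1/2,3]$ for $0\le y\le N/4$.

\begin{lem}\label{lem:fold}
A fixed pair at distance $1\le h\le R$ has $|X-G(F(h))|=O(\eta\lambda_h)$ with probability at least $1-4e^{-\ell}$.
\end{lem}
\begin{proof}
Let $Y$ be the number of sets $T_{s,m}$ that meet $S$. It is a sum of independent indicators with mean $F(h)$. Using $w_s\le2\lambda_h\omega(x)^{-1/4}$, \eqref{eq:geo} and~\eqref{eq:total}, we get
\[
\mathrm{Var}(Y)\le\sum_sw_s\omega(x)=O(\lambda_h),\qquad F(h)\le\sum_{s\le h}w_s+\sum_{s>h}w_s\omega(x)=O(\lambda_h/\gamma).
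\]
Since $\ell\le\eta^2\lambda_h$, Fact~\ref{f:freedman} gives $|Y-F(h)|=O(\eta\lambda_h)$ with probability at least $1-2e^{-\ell}$. Fix sets $T_{s,m}$ for which this holds. Then $Y=O(\lambda_h/\gamma)$. Both $Y$ and $F(h)$ are at most $N/4$, so $|G(Y)-G(F(h))|=O(\eta\lambda_h)$.

In $f(\bu)+f(\bv)$, the two terms of a set that misses $S$ cancel. A set that meets $S$ contributes two independent uniform unit vectors. So $X$ is distributed as $W_{2Y}$, where $W_i$ is the weight of a sum of $i$ independent uniform unit vectors. Each step lowers the weight by $1$ with probability $W_i/N$, and otherwise raises it by $1$. Hence
\[
\frac N2+\Bigl(1-\frac2N\Bigr)^{2Y-i}\Bigl(W_i-\frac N2\Bigr),\qquad0\le i\le2Y,
\]
is a martingale that starts at $G(Y)$ and ends at $W_{2Y}$. Its increments are at most $2$ in absolute value, and each has conditional variance at most $4W_i/N\le8Y/N$. By Fact~\ref{f:freedman}, with probability at least $1-2e^{-\ell}$,
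\[
|X-G(Y)|=O\bigl(Y\sqrt{\ell/N}+\ell\bigr)=O(Y\eta\gamma+\ell)=O(\eta\lambda_h).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Apply Lemma~\ref{lem:thr}, with $A$ the constant of Lemma~\ref{lem:fold} and $c\le1/(88A)$. Each pair fails with probability at most $4e^{-\ell}=n^{-3}$, and $N=O(\epsilon^{-2}\ell\,J^2/\log^2J)$.
\end{proof}

\section{Lower bounds on the compression length}\label{sec:lower}
\subsection{Arbitrary thresholds}
\begin{fact}[Alon~\cite{Alon}]\label{f:alon}
Let $1/(2\sqrt m)\le\kappa<1/4$. A real $m\times m$ matrix with ones on the diagonal and all other entries in $[-\kappa,\kappa]$ has rank $\Omega\bigl(\log m/(\kappa^2\log(1/\kappa))\bigr)$.
\end{fact}

The idea is to use $K$ equilateral sets of increasing side. Their compressed distances occupy $K$ disjoint intervals, and one of these intervals must be very narrow.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
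Let $h_1=1$ and $h_{j+1}=\lfloor(1+\epsilon)h_j\rfloor+1$. By induction $h_j\le((1+\epsilon)^j-1)/\epsilon$, so $h_K\le\psi$. Put $m=\lfloor n/K\rfloor$, so that $m\ge K^3$ and $\ln m=\Omega(\log n)$. For $j\le K$, let $U_j$ consist of $m$ vectors of weight $h_j$ with disjoint supports. Let $U=\bigcup_jU_j$.

Suppose $f$ is faithful on $U$. We may assume $N\le K^2\ln m$, as otherwise we are done. Let $\alpha_j$ and $\beta_j$ be the least and the largest compressed distance between distinct members of $U_j$. The radius $r=2h_{j+1}/(1+\epsilon)$ exceeds $2h_j$, so
\[
\beta_j<t(r)\le\alpha_{j+1}.
\]
In particular $\alpha_2>0$, so $U_2$ has $m$ distinct images, all in a ball of radius $\beta_2$. Using $y\ln(e/y)\le2\sqrt y$ for $0<y\le1$, we obtain
\[
\ln m\le\beta_2\ln(eN/\beta_2)\le2\sqrt{\beta_2N}.
\]
Hence $N/\beta_2\le4N^2/\ln^2m\le4K^4$. The intervals $[\alpha_j,\beta_j]$ are disjoint and increasing, so
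\[
\prod_{j=3}^K\frac{\beta_j}{\alpha_j}\le\frac N{\beta_2}\le4K^4.
\]
Thus some $j\ge3$ has $\ln(\beta_j/\alpha_j)\le\kappa:=\ln(4K^4)/(K-2)$. For large $K$ we have $1/(2\sqrt m)\le1/K\le\kappa<1/4$.

Consider the matrix with entries $1-\dH(f(\bu),f(\bv))/\beta_j$, for $\bu,\bv\in U_j$. Its diagonal entries are $1$, and the others lie in $[0,1-\alpha_j/\beta_j]\subseteq[0,\kappa]$. Its rank is at most $N+1$, since Hamming distance is an affine function of the inner product of the corresponding $\pm1$ vectors. Fact~\ref{f:alon} gives $N+1=\Omega(K^2\log m/\log^3K)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Suppose that $\psi$ is large and $N\le\psi/64$. Fix any map $f$ that the scheme draws with positive probability, and put $r=\psi/8$. Let $\bu,\bv$ be independent and uniform in the subcube of $V$ spanned by the first $\psi$ coordinates. With probability $1-o(1)$, $\dH(\bu,\bv)\ge2r\ge(1+\epsilon)r$.

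Let $A$ be the set of points of the subcube with the same image as $\bu$. With probability at least $7/8$, its density is at least $2^{-N}/8$. In that case Fact~\ref{f:cube} gives
\[
\Pr_{\bv}[\dH(\bv,A)\ge r]\le8\cdot2^Ne^{-\psi/64}=o(1).
\]
If some point of $A$ is at distance less than $r$ from $\bv$, then \eqref{near} forces $\dH(f(\bu),f(\bv))<t(r)$. So $\bu,\bv$ violate \eqref{far} with probability at least $7/8-o(1)$. Averaging over $f$, some fixed pair fails with probability more than $1/2\ge1/n$, a contradiction.
\end{proof}

\subsection{A tighter analysis for proportional thresholds}
\begin{proof}[Proof of Theorem~\ref{thm:prop}]
\textbf{Upper bound.} Concatenate $D=\lceil12\ln n/(\epsilon\ln(2e\psi))\rceil$ independent copies of BCS, each with $B=\lceil8e^2\psi/\epsilon\rceil$ buckets, and put $t(r)=Dr$. The length $DB$ is as claimed. Consider a pair at distance $1\le h\le2\psi$, and let $Z$ be the sum of the collision counts of $S$ over the copies. Then $Dh-2Z\le X\le Dh$, so \eqref{near} always holds. With $\mu=Dh^2/B$, Fact~\ref{f:coll} for $y=\ln(a/\mu)$ gives
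\begin{equation}\label{eq:tail}
\Pr[Z\ge a]\le(e\mu/a)^a\qquad\text{for }a\ge\mu.
\end{equation}
Take $a=\epsilon Dh/4$. Since $h\ln(2e\psi/h)$ increases on $[1,2\psi]$, this probability is at most
\[
\Bigl(\frac h{2e\psi}\Bigr)^{\epsilon Dh/4}\le(2e\psi)^{-\epsilon D/4}\le n^{-3}.
\]
Outside this event $X\ge(1-\epsilon/2)Dh\ge Dh/(1+\epsilon)$, which gives \eqref{far}.

\textbf{Lower bound.} Let $U$ consist of $\mathbf0$, of $n'=\lfloor n/2\rfloor$ unit vectors, and of $m=\lceil1/\epsilon\rceil$ vectors of weight $\psi$ with disjoint supports. A faithful map with $t(r)=Dr$ satisfies $Dh/(1+\epsilon)\le X\le Dh$ on all pairs. Translate it so that $f(\mathbf0)=\mathbf0$, and view the images as subsets of $[N]$. Two disjoint vectors of weight $h$ then have images of size between $Dh/(1+\epsilon)$ and $Dh$. These images share at most $\epsilon Dh/(1+\epsilon)$ elements.

For $i\in[N]$, let $\nu_i$ count the vectors of weight $\psi$ whose image contains $i$. By Cauchy--Schwarz,
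\[
(mD\psi/2)^2\le\Bigl(\sum_i\nu_i\Bigr)^2\le N\sum_i\nu_i^2\le N(mD\psi+m^2\epsilon D\psi)\le2Nm^2\epsilon D\psi.
\]
Hence $y:=N/D\ge\psi/(8\epsilon)\ge1$.

Now put $w=\lceil D/(1+\epsilon)\rceil$ and $g=\lfloor\epsilon D/(1+\epsilon)\rfloor+1\le w$. No set of $g$ elements lies in the images of two unit vectors, so $n'\binom wg\le\binom Ng$.

\textbf{Case 1:} $g=1$. Then $N\ge n'$. This suffices, because $n\ge(\psi/\epsilon)^3$ makes the claimed bound $O(n^{2/3}\log n)$.

\textbf{Case 2:} $g\ge2$. Then $g\le2\epsilon D$, and $n'\le(eN/w)^g\le(2ey)^{2\epsilon D}$. Therefore
\[
N=yD\ge\frac{\ln n'}{2\epsilon}\cdot\frac y{\ln(2ey)}.
\]
The last factor increases for $y\ge1$, so substituting $y\ge\psi/(8\epsilon)$ completes the proof.
\end{proof}

\begin{rem}
Case~1 includes $D=1$. Thus keeping the threshold $t(r)=r$ at all radii costs $\Omega(n)$ bits, and some rescaling is unavoidable.
\end{rem}

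\begin{rem}
For very small $\epsilon$, take instead $D=\lceil6\ln n\rceil$ copies with $B=\lceil8e^2\psi^2\rceil$ buckets. By~\eqref{eq:tail} with $a=D/2$, a pair has $D(h-1)<X\le Dh$ with probability at least $1-n^{-3}$. The thresholds $t(r)=D(\lceil r\rceil-1)+1$ then work for every $\epsilon$, with no false negatives and length $O(\psi^2\log n)$.
\end{rem}

\section{Conclusion and open questions}\label{sec:end}
For fixed $\epsilon$, the shortest binary compression that serves all radii without false negatives has length $\psi+\log n\,(\log\psi)^{2-o(1)}$, up to a constant factor. Allowing rare false negatives removes the term $\psi$.

Three questions remain. First, we have not determined the exact power of $\log\log\psi$. The factor separating Theorems~\ref{thm:two} and~\ref{thm:lower}(a) is the $\log(1/\kappa)$ of Fact~\ref{f:alon}, which also separates the known bounds for nearly equidistant binary codes. Second, we do not know the right dependence on $\epsilon$ in Theorem~\ref{thm:main}. Third, it would be useful to have an explicit construction of good tables.

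\end{document}
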